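# Kernel canonical correlation analysis via early stopped gradient descent: consistency, minimax rates and saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel canonical correlation analysis (CCA) overfits without regularization, and its objective is nonconvex. We study gradient descent on the unpenalized objective, with bounded kernels, a constant step size and a random start. With early stopping, the iterates reach the population value of kernel CCA for every distribution for which it is defined. Suppose further that the leading canonical correlations are separated, that the canonical functions are bounded with source exponent $r$, and that the effective dimension has exponent $\gamma\in(0,1)$, where $2r+\gamma>1$. Then hold-out stopping gives the rate $m^{-2\bar r/(2\bar r+\gamma)}$, $\bar r=\min\{r,p\}$, without logarithmic factors or knowledge of $r$ and $\gamma$. Here $p=1$ for the gradient in the reproducing kernel Hilbert space and $p=2$ for the gradient in the dual vectors. For the first canonical pair, no stopping rule has a better worst-case rate, and the method is minimax optimal exactly when $r\le p$. Thus gradient descent saturates in kernel CCA, although it does not in kernel regression.

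**Keywords:** Kernel CCA; Gradient descent; Early stopping; Minimax rate; Saturation

## 1. Introduction

Kernel CCA extracts the nonlinear features shared by two random variables $x$ and $y$. It is used in independent component analysis [2] and in image retrieval [12], among other areas. Given reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_X,\mathcal H_Y$, its population value is

$$\sigma_*=\sup_{f\in\mathcal H_X,\ g\in\mathcal H_Y}\frac{\mathrm{Cov}[f(x),g(y)]}{\mathrm{Var}[f(x)]^{1/2}\,\mathrm{Var}[g(y)]^{1/2}}.\tag{1.1}$$

By balancing the two variances, one sees that $\sigma_*$ is also the supremum of

$$Q(f,g)=\frac{2\,\mathrm{Cov}[f(x),g(y)]}{\mathrm{Var}[f(x)]+\mathrm{Var}[g(y)]}=1-\frac{\mathrm{Var}[f(x)-g(y)]}{\mathrm{Var}[f(x)]+\mathrm{Var}[g(y)]}.\tag{1.2}$$

The empirical version $\widehat Q$, computed from $m$ observations, can have maximum one even when $x$ and $y$ are independent. The usual remedy is a Tikhonov penalty. Fukumizu et al. [10] proved its consistency under a compactness assumption, and Cai and Sun [5] obtained convergence rates. Fan and Lian [9] found minimax rates for canonical functions in the RKHSs.

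Cai, Tang and Wang [6] pointed to two difficulties: choosing the regularization parameter, and applying gradient descent to the correlation itself. They avoided the second by running gradient descent on penalized linear systems, whose right-hand sides come from decompositions of the Gram matrices.

Other work on gradient methods concerns optimization error. Ma et al. [16] proved local convergence of an augmented gradient scheme, and Ge et al. [11] obtained global convergence through inner linear solves. Rates for the preconditioned gradient iteration on a Rayleigh quotient are known under conditions on the starting vector; see Alimisis et al. [1] and the references there. These results do not describe generalization, since in our problem the empirical optimum must be avoided.

In least squares regression, early stopping replaces the penalty and gives optimal rates [20,18]. It does so for arbitrarily smooth targets [4,15], whereas the rate of Tikhonov regularization saturates [14]. We develop the corresponding theory for the nonconvex problem (1.2). For bounded kernels, our contributions are as follows.

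- Randomly initialized gradient descent with early stopping is consistent for $\sigma_*$. This needs no spectral gap, no compactness of the correlation operator and no existence of a maximizer.
- Under separation, source and capacity conditions, a hold-out rule estimates any fixed number of canonical pairs at the rate of supervised kernel regression, up to a smoothness threshold. The canonical functions need not lie in the RKHSs.
- The threshold is sharp, already for the first pair. Beyond it, every stopping rule is polynomially suboptimal in the worst case, however large the smoothness exponent of the random start.

Section 2 describes the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Preliminaries and the early stopped kernel CCA algorithm

### 2.1. Preliminaries

Throughout, the kernels are measurable and bounded by one. The RKHSs are separable, and each contains a function of positive variance. Put $\mathcal H=\mathcal H_X\oplus\mathcal H_Y$. Let $\mathcal L$ be the space of centered square integrable pairs $u=(f,g)$, with $|u|^2=\mathrm{Var}[f(x)]+\mathrm{Var}[g(y)]$. We write $|\cdot|$ for Hilbert space norms and $\|\cdot\|$ for operator norms.

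Let $S:\mathcal H\to\mathcal L$ subtract the means, and define

$$L=SS^*,\qquad \Sigma=S^*S,\qquad T(f,g)=\big(\mathbb E[g(y)\mid x],\ \mathbb E[f(x)\mid y]\big).$$

Then $T$ is a self-adjoint contraction, $\|\Sigma\|\le1$, $\operatorname{tr}\Sigma\le2$, and $Q(u)=\langle u,Tu\rangle/|u|^2$. The effective dimension is $\mathcal N(\varepsilon)=\operatorname{tr}\Sigma(\Sigma+\varepsilon)^{-1}$.

Given an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^m$, equip $\mathbb R^m\oplus\mathbb R^m$ with the Euclidean inner product divided by $m$. For a pair of functions $u$, let $\hat u$ be its vector of sample values, centered in each block. Put $\widehat Sw=\hat w$, and let $\widehat T$ exchange the two blocks. With $K_x,K_y$ the centered Gram matrices,

$$\widehat L=\widehat S\widehat S^*=\tfrac1m\operatorname{diag}(K_x,K_y),\qquad \widehat\Sigma=\widehat S^*\widehat S,\qquad \widehat Q(u)=\langle\hat u,\widehat T\hat u\rangle/|\hat u|^2 .$$

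### 2.2. The algorithm

Fix integers $p\ge1$ and $q\ge2p$, and a step size $0<\eta\le1/10$. Let $\xi\in\mathbb R^{2m}$ have independent standard normal entries. The dual vectors are

$$\theta_0=\sqrt m\,\widehat L^{q-1}\xi,\qquad \theta_{t+1}=\theta_t+\eta\,\widehat L^{p-1}(\widehat T-\rho_t)\widehat L\theta_t,\tag{2.1}$$

where $w_t=\widehat S^*\theta_t\in\mathcal H$ and $\rho_t=\widehat Q(w_t)$.

Up to rescaling of the iterates, (2.1) is gradient descent on $1-\widehat Q$ with step $\eta/2$, normalized to $|\hat w_t|=1$ after each step. The gradient is taken in $\mathcal H$ when $p=1$ and in the dual vectors when $p=2$. Only products of Gram matrices with vectors are needed.

To compute $l$ pairs and choose the stopping times, use $2l$ independent blocks of $m$ observations.

**Algorithm 1.** For $j=1,\dots,l$:

1. On a fresh training block, run (2.1) for $m^p$ steps from a fresh random start. Replace $\widehat T$, in both (2.1) and $\widehat Q$, by
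$$\widehat T_j=\frac1j\Big(\widehat T-\sum_{i<j}\frac{\hat\psi_i\otimes\hat\psi_i}{|\hat\psi_i|^2}\Big).$$
2. Form a candidate from each $w_t$: subtract the training means, divide by $|\hat w_t|$, and clip both functions to $[-\log m,\log m]$.
3. On a fresh validation block, discard the candidates of empirical norm below $1/2$. Return a remaining candidate $\psi_j$ that maximizes the objective of step 1, computed on the validation block.

Ties and degenerate cases are resolved arbitrarily. Hold-out selection with clipping follows its use in regression [7].

### 2.3. A representation of the iteration

On the range of $\widehat L$, put $z_t=\widehat L^{-p/2}\hat w_t$, $B=\widehat L^p$ and $A=\widehat L^{p/2}\widehat T_j\widehat L^{p/2}$. Then

$$-B\preceq A\preceq B\preceq I,\qquad \operatorname{tr}B\le2,\tag{2.2}$$

and the iteration becomes

$$z_{t+1}=F(z_t):=z_t+\eta\big(A-\rho(z_t)B\big)z_t,\qquad \rho(z)=\frac{\langle z,Az\rangle}{\langle z,Bz\rangle},\qquad z_0=B^a\zeta.\tag{2.3}$$

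Here $a=q/p-1/2\ge1$, and $\zeta$ has independent standard normal coordinates in an orthonormal basis. We shall also consider (2.2)–(2.3) in an arbitrary separable Hilbert space.

## 3. Theoretical analysis

**Theorem 1.** *For every distribution and pair of kernels as in Section 2.1, if $t_m\to\infty$ and $t_m=o\big((m/\log m)^{p/2}\big)$, then the iterates (2.1) satisfy $Q(w_{t_m})\to\sigma_*$ in probability.*

For rates, let $\mathcal P_l(r,\gamma,M)$ be the class of distributions and kernel pairs with the following properties.

- **(A1)** $T$ has orthonormal eigenvectors $u_1,\dots,u_l$ with eigenvalues $\sigma_1,\dots,\sigma_l$. On their orthogonal complement, $T\preceq\sigma_{l+1}I$ for some $\sigma_{l+1}\ge0$. Moreover $\sigma_j-\sigma_{j+1}\ge1/M$ for $j\le l$.
- **(A2)** For $j\le l$, both components of $u_j$ are bounded by $M$, and $u_j=L^rh_j$ with $|h_j|\le M$.
- **(A3)** $\mathcal N(\varepsilon)\le M\varepsilon^{-\gamma}$ for $0<\varepsilon\le1$.

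The $u_j$ are the canonical pairs. When $r<1/2$, they need not belong to $S\mathcal H$. For a pair $\psi$, centered under the population law, define

$$\operatorname{err}(\psi,u_j)=\min_\pm\big|\psi/|\psi|\pm u_j\big|^2 .$$

**Theorem 2.** *Let $0<\gamma<1$, $2r+\gamma>1$ and $\bar r=\min\{r,p\}$. For every $\delta\in(0,1)$ there are $C$ and $m_0$, depending only on $\delta,r,\gamma,M,l,p,q,\eta$, such that for $m\ge m_0$ Algorithm 1 satisfies*

$$\sup_{\mathcal P_l(r,\gamma,M)}\Pr\Big\{\max_{j\le l}\operatorname{err}(\psi_j,u_j)>C\,m^{-\frac{2\bar r}{2\bar r+\gamma}}\Big\}\le\delta .$$

**Theorem 3.** *Let $r>0$, $0<\gamma<1$, $M\ge2^r+5$ and $\delta\in(0,1)$. There is $c>0$ such that the following hold for all large $m$.*

*(a) Every estimator $\psi$ based on $m$ observations and the kernels satisfies*

$$\sup_{\mathcal P_1(r,\gamma,M)}\Pr\Big\{\operatorname{err}(\psi,u_1)\ge c\,m^{-\frac{2r}{2r+\gamma}}\Big\}\ge1-\delta .$$

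*(b) For fixed $p,q,\eta$, on which $c$ may depend, the iterates (2.1) satisfy*

$$\sup_{\mathcal P_1(r,\gamma,M)}\Pr\Big\{\inf_{t\ge0}\operatorname{err}(w_t,u_1)\ge c\,m^{-\frac{2p}{2p+\gamma}}\Big\}\ge1-\delta .$$

*The same bound holds for the clipped candidates.*

**Corollary 1.** *Let $0<\gamma<1$, $2r+\gamma>1$ and $M\ge2^r+5$. The minimax rate in probability over $\mathcal P_1(r,\gamma,M)$ is $m^{-2r/(2r+\gamma)}$. Some stopping rule for (2.1) attains it if and only if $r\le p$, and in that case the hold-out rule does.*

This follows from Theorems 2 and 3. For the minimax upper bound, take any $p\ge r$.

**Remark 1.** In the example proving Theorem 3(b), $u_1$ is a top eigenvector of $L$, so the target is as smooth as possible. The obstruction is the second canonical pair, which couples a smooth function of $x$ with a rough function of $y$. As the algorithm removes the smooth function from its starting point, it creates a small multiple of the rough one. It fits the noise before it can remove this residue.

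## 4. Proof of theoretical results

We use the following standard inequalities for positive operators $X,Y$ (see [3]).

- For $0\le\alpha\le1$, $X\preceq Y$ implies $X^\alpha\preceq Y^\alpha$, and $\|X^\alpha-Y^\alpha\|\le\|X-Y\|^\alpha$.
- For $0\le\alpha\le1$, $\|X^\alpha ZY^\alpha\|\le\|XZY\|^\alpha\|Z\|^{1-\alpha}$ (Heinz's inequality).
- For $\alpha\ge1$ and $X,Y\preceq I$, $\|X^\alpha-Y^\alpha\|_{\rm HS}\le\alpha\|X-Y\|_{\rm HS}$.

### 4.1. Global convergence, uniformly in the dimension

Assume (2.2). Write $|z|_B=|B^{1/2}z|$. Along an orbit of $F$ with $|z_0|_B>0$, put

$$b_t=|z_t|_B^2,\qquad R_t=|z_t|^2/b_t,\qquad \rho_t=\rho(z_t),\qquad G_t=(A-\rho_tB)z_t .$$

**Lemma 1.** *The sequence $|z_t|$ is nondecreasing, $|z_t|\le2|z_0|$ and $R_{t+1}\le2R_t$. Moreover*

$$|z_{t+1}-z_t|_B\le\sqrt{b_t}/5,\qquad \rho_{t+1}-\rho_t\ge\eta|G_t|^2/b_t,\tag{4.1}$$

$$|z_t-z_j|^2\le2\langle z_t,z_t-z_j\rangle\qquad(j\le t).\tag{4.2}$$

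**Proof.** We have $G_t\perp z_t$, and $|\langle h,G_t\rangle|\le2|h|_B\sqrt{b_t}$ for all $h$. This gives the first part of (4.1). The second follows from

$$\rho_{t+1}-\rho_t=\frac{2\eta|G_t|^2+\eta^2\langle G_t,(A-\rho_tB)G_t\rangle}{b_{t+1}}\ge\frac{1.8\,\eta|G_t|^2}{1.44\,b_t}.$$

Therefore

$$|z_{t+1}|^2=|z_t|^2+\eta^2|G_t|^2\le|z_t|^2\big(1+\eta(\rho_{t+1}-\rho_t)\big).$$

Since $|\rho_t|\le1$, the bounds on $|z_t|$ and $R_t$ follow. Inequality (4.2) is equivalent to $|z_j|\le|z_t|$. ∎

The next lemma adapts the null set argument of Lee et al. [13]. Our orbits need not converge and there need not be any critical point, so we compare pairs of orbits directly.

**Lemma 2.** *If $B\ne0$, then $\rho_t\to\sup\rho$ almost surely in (2.3).*

**Proof.** Restricting to the closure of the range of $B$, we may assume that $B$ is injective. Fix $\tau\in[-1,\sup\rho)$. For $\omega>0$, let $E$ be the set of points whose entire orbit satisfies $|\rho_t-\tau|<\omega$.

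Take two orbits $z_t,z_t'$ starting in $E$, and put $h_t=z_t'-z_t$ and $d_t=\rho_t'-\rho_t$. Then

$$h_{t+1}=h_t+\eta(A-\rho_tB)h_t-\eta d_tBz_t',\qquad d_t\langle z_t,Bz_t'\rangle=\langle h_t,G_t+G_t'\rangle .$$

If $|h_t|_B\le\sqrt{b_t'}/2$, then $\langle z_t,Bz_t'\rangle\ge b_t'/2$ and $b_t\le9b_t'/4$. The second identity and (4.1) then give $|d_t|\sqrt{b_t'}\le6\sqrt{2\omega/\eta}\,|h_t|$. Otherwise $|d_t|\sqrt{b_t'}\le4\omega|h_t|$. In both cases,

$$\big|h_{t+1}-\big(I+\eta(A-\tau B)\big)h_t\big|\le\omega'|h_t|,$$

where $\omega'\to0$ as $\omega\to0$.

The compact operator $A-\tau B$ has a largest eigenvalue $\lambda>0$. Let $\Pi$ be its eigenprojection, and let $\lambda'\in[0,\lambda)$ bound the rest of the spectrum from above. Note that $I+\eta(A-\tau B)\succeq0$. Choose $\omega$ so that $4\omega'<\eta(\lambda-\lambda')$.

If $h_0$ lies in the open cone $\mathcal K=\{h:|\Pi h|>|h-\Pi h|\}$, then $h_t$ stays in $\mathcal K$ and $|\Pi h_t|$ grows geometrically. This contradicts Lemma 1. Hence no difference of two points of $E$ lies in $\mathcal K$.

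The map $F$ is continuously differentiable away from zero, and $\|DF-I\|\le6\eta<1$. Fix $n$ and $z\ne0$. Since $DF^n(z)$ is invertible and the range of $B^a$ is dense, some $h$ in that range has $DF^n(z)h\in\mathcal K$. In a small ball around $z$, each line parallel to $h$ therefore meets $F^{-n}(E)$ at most once.

The conditional laws of $B^a\zeta$ on these lines are nondegenerate Gaussians. So the part of $F^{-n}(E)$ in the ball has probability zero. By separability, $F^{-n}(E)$ has probability zero.

Finally, countably many of the intervals $(\tau-\omega,\tau+\omega)$ cover $[-1,\sup\rho)$. If $\lim\rho_t<\sup\rho$, the orbit enters one of the corresponding sets $E$. ∎

**Proposition 1.** *For $R,\delta>0$ there is $t_0=t_0(R,\delta,a,\eta)$ with the following property. For all $A,B$ satisfying (2.2) and every $v$ with $|v|_B=1$ and $|v|^2\le R$,*

$$\Pr\{\rho_{t_0}\ge\rho(v)-\delta\}\ge1-\delta .$$

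**Proof.** Otherwise there are $A_n,B_n,v_n$ for which the claim fails at time $n$. Represent them on $\ell^2$, with $B_n$ diagonal and nonincreasing, so that its $k$th entry is at most $2/k$. Write $A_n=B_n^{1/2}X_nB_n^{1/2}$ with $\|X_n\|\le1$.

Along a subsequence, the entries of $B_n$ converge, $X_n$ converges in the weak operator topology, and $v_n\rightharpoonup v$. Then $B_n\to B$ and $A_n\to A$ in norm, and $B_n^a\to B^a$ in Hilbert–Schmidt norm. The limits are compact and satisfy (2.2). Hence $|v|_B=1$ and $\rho^{(n)}(v_n)\to\rho(v)$.

By Lemma 2, $\Pr\{\rho_t\le\rho(v)-\delta/2\}<\delta$ for some fixed $t$. Using the same $\zeta$ for all $n$, we have $\rho_t^{(n)}\to\rho_t$ in probability, because $b_0,\dots,b_t>0$ almost surely. Since $\rho_n^{(n)}\ge\rho_t^{(n)}$ for $n\ge t$, this is a contradiction. ∎

### 4.2. The orbit passes near a smooth approximate eigenvector

For $0<\kappa\le1$, write $B_\kappa=B+\kappa I$ and $|z|_\kappa=|B_\kappa^{1/2}z|$. The term $\kappa I$ in hypothesis (iii) below allows rough directions whose Rayleigh quotient exceeds that of $v$.

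**Proposition 2.** *Let $A,B$ satisfy (2.2) in finite dimension, with $B\succ0$, and let $0<s\le1$. Suppose that $|v|_B=1$ and*

*(i) $|B_\kappa^{1/2-s}v|\le K$;*

*(ii) $|B_\kappa^{-1/2}(A-\rho(v)B)v|\le K\kappa^s$;*

*(iii) $\langle h,(\rho(v)B+\kappa I-A)h\rangle\ge2\Delta|h|_\kappa^2$ whenever $\langle h,Bv\rangle=0$, where $\Delta>0$.*

*For $\delta>0$ there are $C,\kappa_0>0$, depending only on $s,K,\Delta,\delta,a,\eta$, such that if $\kappa\le\kappa_0$, then with probability at least $1-\delta$ some $t\le C/\kappa$ satisfies*

$$\min_\pm\big|z_t/\sqrt{b_t}\pm v\big|_\kappa\le C\kappa^s .$$

**Proof.** Implicit constants depend only on the listed parameters.

*Step 1: a penalized maximizer.* Let $J(z)=\rho(z)-\kappa|z|^2/|z|_B^2$. Let $\bar v$ maximize $J$ with $|\bar v|_B=1$, and put

$$\mu=J(\bar v),\qquad N=\mu B+\kappa I-A .$$

Then $N\succeq0$ and $N\bar v=0$. Define $N_0$ in the same way, with $J(v)$ in place of $\mu$, so that $\langle v,N_0v\rangle=0$.

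By (i), $|v|_\kappa\lesssim1$ and $\kappa|\langle v,h\rangle|\le K\kappa^s|h|_\kappa$. In particular $\kappa|v|^2\lesssim\kappa^s$. Thus (ii) and (iii) give, for small $\kappa$ and $h\perp Bv$,

$$|\langle h,N_0v\rangle|\lesssim\kappa^s|h|_\kappa,\qquad \langle h,N_0h\rangle\ge\Delta|h|_\kappa^2 .$$

Write $\bar v=cv+h$ with $h\perp Bv$. Since $\langle\bar v,N_0\bar v\rangle=J(v)-\mu\le0$, we get $|h|_\kappa\lesssim\kappa^s$. Consequently

$$\min_\pm|\bar v\pm v|_\kappa\lesssim\kappa^s,\qquad |B_\kappa^{1/2-s}\bar v|\lesssim1,\qquad |\mu-\rho(v)|\lesssim\kappa^s .\tag{4.3}$$

Any $z$ can be made orthogonal to $Bv$ by subtracting a multiple of $\bar v$. Since $N\succeq N_0$ and $N\bar v=0$,

$$\langle z,Nz\rangle\ge\Delta\min_c|z-c\bar v|_\kappa^2 .\tag{4.4}$$

Put $d_t=\mu-\rho_t$, a nonincreasing sequence. Then

$$G_t=(d_tB+\kappa I-N)z_t,\qquad \langle z_t,Nz_t\rangle=b_t(d_t+\kappa R_t).\tag{4.5}$$

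By (4.3) and (4.4), it suffices to find $t\lesssim1/\kappa$ with $\langle z_t,Nz_t\rangle\lesssim\kappa^{2s}b_t$.

*Step 2: the initial phase.* Let $v_0=\mathbf 1_{[\beta,1]}(B)v$. By (i), $|v-v_0|_B\le K(\beta+\kappa)^s$, and $|v_0|^2\le1/\beta$. For a small constant $\beta$ and small $\kappa$, we thus have $|v_0|_B\ge1/2$ and $\rho(v_0)\ge\mu-\Delta/4$.

In particular $\|B\|\ge\beta$, so $b_0$ is at least $\beta^{2a+1}$ times a squared standard normal variable. Also $\mathbb E|B^{-1/2}z_0|^2\le2$. By Proposition 1, there is a constant $t_0$ such that, with probability at least $1-\delta$,

$$d_{t_0}\le\Delta/2,\qquad |B^{-1/2}z_0|\lesssim1,\qquad b_0\gtrsim1 .$$

We work on this event. By Lemma 1, $|z_t|\asymp1$ for all $t$, and $b_{t_0}\gtrsim1$.

*Step 3: control of the norm.* Let $t_1$ be the first $t\ge t_0$ with $d_t\le2\kappa(R_t+|\bar v|^2)$. For $t_0\le j<t_1$, we have $d_j+\kappa R_j\le3d_j/2\le3\Delta/4$. Hence (4.4) gives $|\langle z_j,B\bar v\rangle|\ge\sqrt{b_j}/2$.

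By (4.1) this inner product keeps its sign, which we take to be positive. Since $\kappa|\bar v|\sqrt{R_j}\le d_j/4$, (4.5) yields

$$\langle\bar v,G_j\rangle\ge\tfrac14d_j\sqrt{b_j}\ge\kappa|\bar v||z_j| .\tag{4.6}$$

Summing over $j$ and using Lemma 1 shows that $t_1-t_0\le4/(\eta\kappa)$.

For $t_0\le j<t<t_1$, apply the Cauchy–Schwarz inequality to the three terms of $G_j$ in (4.5). Since $d_t\le d_j$,

$$\langle z_t,G_j\rangle\le\big(1+\tfrac12+\tfrac32\big)d_j\sqrt{b_tb_j}\le12\sqrt{b_t}\,\langle\bar v,G_j\rangle .$$

Summing and using (4.2), we obtain

$$|z_t-z_{t_0}|^2\le24\sqrt{b_t}\,\langle\bar v,z_t-z_{t_0}\rangle .$$

As $|\bar v|\ge1$, it follows that

$$\sqrt{b_{t_0}}\le\sqrt{b_t}+|z_t-z_{t_0}|\le25|\bar v|\sqrt{b_t}.$$

Together with $R_{t+1}\le2R_t$, this gives

$$R_t\lesssim|\bar v|^2\quad(t_0\le t\le t_1),\qquad d_{t_1}+\kappa R_{t_1}\lesssim\kappa|\bar v|^2 .\tag{4.7}$$

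If $s\le1/2$, then (4.3) gives $\kappa|\bar v|^2\lesssim\kappa^{2s}$, and $t=t_1$ completes the proof.

*Step 4: continuation when $s>1/2$.* Now $|\bar v|\lesssim1$. By (4.7), $b_t\gtrsim1$ for $t\le t_1$, and summing (4.6) gives

$$\sum_{j<t_1}|d_j|\lesssim1 .\tag{4.8}$$

Suppose that $b_j\ge b_{t_1}/4$ for $t_1\le j<t$. Then $R_t\lesssim1$. Since $-\kappa R_t\le d_t\le d_{t_1}$, we get $|d_t|\lesssim\kappa$. By (4.1) and the Cauchy–Schwarz inequality,

$$\sum_{t_1\le j<t}|z_{j+1}-z_j|\lesssim\sqrt{(t-t_1)\kappa}.$$

This also bounds the change in $\sqrt{b_t}$. By induction, all these bounds hold up to $t_2=t_1+n$, where $n=\lfloor c_0/\kappa\rfloor$ and $c_0$ is a small constant. Since $d_j$ is monotone, the sequence $d_jz_j$ has supremum and total variation $\lesssim\kappa$ on $[t_1,t_2]$.

*Step 5: smoothing.* Let $\alpha=s-1/2\in(0,1/2]$. Let $P$ be the orthogonal projection onto $\bar v^\perp$, where $N$ is invertible. We claim that

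$$|N^{-\alpha}Ph|\lesssim|B_\kappa^{-\alpha}h| .\tag{4.9}$$

Consider the oblique projection $P'h=h-\langle h,\bar v\rangle B\bar v$ onto $\bar v^\perp$. It satisfies $|P'h|\lesssim|h|$. By duality, (4.4) gives

$$|N^{-1/2}P'h|\lesssim|B_\kappa^{-1/2}P'h|\lesssim|B_\kappa^{-1/2}h| .$$

Heinz's inequality gives $|N^{-\alpha}P'h|\lesssim|B_\kappa^{-\alpha}h|$. Apply this to $Ph=P'Ph$. Since $|B_\kappa^{-\alpha}Ph|\lesssim|B_\kappa^{-\alpha}h|$ by (4.3), the claim follows.

By (4.5),

$$Pz_{t+1}=VPz_t+\eta PB(d_tz_t),\qquad V=(1+\eta\kappa)I-\eta N .$$

Here $0\preceq V\preceq e^{\eta\kappa}e^{-\eta N}$, so the powers $V^k$ with $k\le t_2$ are uniformly bounded. From (4.8), (4.9) and Step 2, we obtain $|N^{-\alpha}Pz_{t_1}|\lesssim1$. Next,

$$N^{1/2}z_{t_2}=N^sV^nN^{-\alpha}Pz_{t_1}+\eta\sum_{j=t_1}^{t_2-1}N^sV^{t_2-1-j}\,N^{-\alpha}PB(d_jz_j).$$

The spectral theorem gives

$$\|N^sV^n\|\lesssim\kappa^s,\qquad \Big\|N^s\sum_{i<k}V^i\Big\|\lesssim\kappa^{s-1}\quad(k\le n).$$

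Also $\|N^{-\alpha}PB\|\lesssim1$ by (4.9). Summation by parts and the variation bound of Step 4 now give $|N^{1/2}z_{t_2}|\lesssim\kappa^s$. Since $b_{t_2}\gtrsim1$, we may take $t=t_2$. ∎

### 4.3. Proofs of Theorems 1 and 2

For $w\in\mathcal H$, write $[w]_\varepsilon=|(\Sigma+\varepsilon)^{1/2}w|$. The following estimates are of the kind used for spectral regularization in regression [4,15].

**Lemma 3.** *Let $\varepsilon=\varepsilon_m\le1$ satisfy $m\varepsilon/\log m\to\infty$. Uniformly over distributions and kernels, and over $[w]_\varepsilon\le1$, the sample and population means of $w$ differ by $o_P(1)$, and*

$$\big||\hat w|^2-|Sw|^2\big|+\big|\langle\hat w,\widehat T\hat w\rangle-\langle Sw,TSw\rangle\big|=o_P(1).\tag{4.10}$$

*For fixed $u\in\mathcal L$ with components bounded by $M$, in the same uniform sense,*

$$\big|\langle\hat w,\hat u\rangle-\langle Sw,u\rangle\big|+\big|\langle\hat w,\widehat T\hat u\rangle-\langle Sw,Tu\rangle\big|=O_P\big(M\sqrt{\mathcal N(\varepsilon)/m}\big).\tag{4.11}$$

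*Also $\|\widehat\Sigma-\Sigma\|_{\rm HS}=O_P(m^{-1/2})$.*

**Proof.** Let $\phi_i$ be the pair of feature vectors of $(x_i,y_i)$, centered by its expectation and multiplied by $(\Sigma+\varepsilon)^{-1/2}$. Then

$$|\phi_i|^2\le8/\varepsilon,\qquad \|\mathbb E\phi_i\otimes\phi_i\|\le2,\qquad \mathbb E|\phi_i|^2=\mathcal N(\varepsilon).$$

We use Rudelson's inequality in Hilbert space [17]. For i.i.d. vectors with $|\phi_i|^2\le K_m$ and $\|\mathbb E\phi_i\otimes\phi_i\|\le2$, it states that

$$\Big\|\frac1m\sum_i\phi_i\otimes\phi_i-\mathbb E\phi_1\otimes\phi_1\Big\|=O_P\big(\sqrt{K_m\log m/m}\big),$$

uniformly, provided that $K_m\log m/m\to0$.

Empirical centering subtracts $\bar\phi\otimes\bar\phi$, where $\mathbb E|\bar\phi|^2=\mathcal N(\varepsilon)/m\le2/(m\varepsilon)$. This proves the claim about means. Taking diagonal and off-diagonal blocks proves (4.10).

The terms in (4.11) are bounded by errors of sample covariances between a block of $\phi_i$ and a variable bounded by $M$. Their mean squares are $O(M^2\mathcal N(\varepsilon)/m)$. The last claim is the same second moment estimate for the unscaled feature tensors. ∎

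**Proof of Theorem 1.** Fix $\delta>0$. By density, choose $h\in\mathcal H$ with $Q(\Sigma^ph)>\sigma_*-\delta$. Put $v=\widehat L^{-p/2}\widehat S\widehat\Sigma^ph$. Then $|v|\le|h|$, while $|v|_B\to|S\Sigma^ph|>0$ and $\rho(v)\to Q(\Sigma^ph)$ in probability.

Apply Proposition 1 conditionally on the sample. By monotonicity, $\widehat Q(w_{t_m})\ge\sigma_*-3\delta$ with probability at least $1-\delta-o(1)$.

It remains to compare $\widehat Q$ with $Q$. By (4.2) and Lemma 1,

$$(\sqrt{b_t}-\sqrt{b_0})^2\le|z_t-z_0|^2\le2\eta\sum_{j<t}\langle z_t,G_j\rangle\le8\eta t\sqrt{b_t}\,|z_0| .$$

So $\sqrt{b_t}\ge\min\{\sqrt{b_0}/2,\ b_0/(32\eta t|z_0|)\}$. Both $|z_0|$ and $1/b_0$ are $O_P(1)$, hence $R_{t_m}=O_P(t_m^2)$. By Jensen's inequality,

$$|w_t|^2/|\hat w_t|^2=\langle\hat w_t,\widehat L^{-1}\hat w_t\rangle/|\hat w_t|^2\le R_t^{1/p}.$$

Apply (4.10) with $\varepsilon=t_m^{-2/p}$. It gives first $[w_{t_m}]_\varepsilon=O_P(|\hat w_{t_m}|)$, and then $\widehat Q(w_{t_m})-Q(w_{t_m})=o_P(1)$. Since $Q\le\sigma_*$ on $\mathcal H$, the theorem follows. ∎

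**Proof of Theorem 2.** Replacing $r$ by $\bar r$, we may assume $r\le p$. Put

$$\varepsilon=m^{-1/(2r+\gamma)},\qquad \kappa=\varepsilon^p,\qquad s=r/p .$$

Lemma 3 applies, and $\sqrt{\mathcal N(\varepsilon)/m}\lesssim\varepsilon^r=\kappa^s$. All bounds below hold uniformly over the class, outside events of prescribed small probability.

We use induction on $j$. Condition on the earlier outputs, and assume $\operatorname{err}(\psi_i,u_i)\lesssim\varepsilon^{2r}$ for $i<j$. The operator $T_j=(T-\sum_{i<j}u_i\otimes u_i)/j$ has top eigenvector $u_j$, with eigenvalue $\tau=\sigma_j/j$ and gap at least $1/(lM)$. By Markov's inequality on the fresh training block,

$$\langle\hat u_i,\hat u_k\rangle=\mathbf 1_{\{i=k\}}+O(m^{-1/2}),\qquad \Big\|j\widehat T_j-\widehat T+\sum_{i<j}\hat u_i\otimes\hat u_i\Big\|\lesssim\varepsilon^r .\tag{4.12}$$

*Step 1: an approximate eigenvector.* Let $w^\circ=S^*L^{-1}\mathbf 1_{[\varepsilon,1]}(L)u_j$. By (A2) and Markov's inequality,

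$$|Sw^\circ-u_j|+|\widehat Sw^\circ-\hat u_j|\lesssim\varepsilon^r,\qquad |(\Sigma+\varepsilon)^{1/2-r}w^\circ|\lesssim1 .$$

We claim that also

$$|(\widehat\Sigma+\varepsilon)^{1/2-r}w^\circ|\lesssim1 .\tag{4.13}$$

For $r\le1$ this follows from operator monotonicity, since (4.10) gives $\widehat\Sigma+\varepsilon\asymp\Sigma+\varepsilon$. For $r>1$, write $w^\circ=\Sigma^\alpha h$ with $\alpha=r-1/2$ and $|h|\le M$. Then (4.13) follows from

$$\|\Sigma^\alpha-\widehat\Sigma^\alpha\|\lesssim m^{-\min\{\alpha,1\}/2}\le\varepsilon^\alpha .$$

Put $w=\mathbf 1_{[\varepsilon,1]}(\widehat\Sigma)w^\circ$. By (4.13), $[w-w^\circ]_\varepsilon\lesssim\varepsilon^r$. Hence

$$|Sw-u_j|+|\hat w-\hat u_j|\lesssim\varepsilon^r .\tag{4.14}$$

We verify the hypotheses of Proposition 2 for $v=\widehat L^{-p/2}\hat w/|\hat w|$. Hypothesis (i) follows from (4.13), because $v$ lies in the spectral subspace $\widehat L\ge\varepsilon$.

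Given $h$ in the range of $\widehat L$, let $w'$ be the element of the range of $\widehat\Sigma$ with $\hat w'=\widehat L^{p/2}h$. Since $\varepsilon/\lambda\le1+(\varepsilon/\lambda)^p$ for $\lambda>0$,

$$[w']_\varepsilon\lesssim|h|_\kappa .\tag{4.15}$$

By (4.11), (4.12) and (4.14),

$$|\langle\hat w',(\widehat T_j-\tau)\hat w\rangle|\lesssim\varepsilon^r|h|_\kappa .$$

Taking $h=v$ shows that $|\rho(v)-\tau|\lesssim\varepsilon^r$, and (ii) follows.

If $h\perp Bv$, then $\hat w'\perp\hat w$. So (4.11) and (4.14) give $|\langle Sw',u_j\rangle|\lesssim\varepsilon^r|h|_\kappa$. The gap of $T_j$ and (4.10)–(4.12) then yield

$$\langle h,(\rho(v)B-A)h\rangle\ge|h|_B^2/(lM)-o(1)|h|_\kappa^2 .$$

This proves (iii) with $\Delta=1/(4lM)$.

*Step 2: a good candidate.* By Proposition 2, (4.14) and (4.15), there is $t\lesssim\varepsilon^{-p}=o(m^p)$ such that $\tilde w=w_t/|\hat w_t|$ satisfies

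$$\min_\pm|S\tilde w\pm u_j|\lesssim\varepsilon^r,\qquad [\tilde w]_\varepsilon\lesssim1 .$$

Its training and population means differ by $o(1)$. After empirical centering, it is therefore within $O(\varepsilon^r)$ in $L^2$ of $\pm u_j$ plus a pair of bounded constants. For large $m$, clipping cannot increase this distance. Thus one candidate has population norm $1+o(1)$ and error $\lesssim\varepsilon^{2r}$.

*Step 3: validation.* Condition on the training stage, and let hats now refer to the validation block. Put $\omega=(\log m)^2/\sqrt m=o(\varepsilon^r)$. Consider any fixed family of polynomially many pairs, each bounded by $O(\log m)$. Bernstein's inequality and a union bound give, with probability tending to one, for all $u,u'$ in the family,

$$|\langle\hat u,\hat u'\rangle-\langle u,u'\rangle|+|\langle\hat u,\widehat T\hat u'\rangle-\langle u,Tu'\rangle|\lesssim\omega\big(\min\{|u|,|u'|\}+\omega\big).$$

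Hence the good candidate is retained, and every candidate of population norm below $1/4$ is discarded.

Center and normalize each candidate of population norm at least $1/4$, and write it as $u=cu_j+h$ with $h\perp u_j$. Apply the preceding bound to these $u$ and $h$, to $u_j$, and to the normalized earlier outputs. Put $\widehat N=\widehat Q(u_j)I-\widehat T_j$, where $\widehat Q$ is the objective of stage $j$. We obtain

$$\langle\hat u_j,\widehat N\hat u_j\rangle=0,\qquad |\langle\hat u_j,\widehat N\hat h\rangle|+|\langle\hat h,\widehat N\hat h\rangle-\langle h,(\tau-T_j)h\rangle|\lesssim\varepsilon^r|h|+\varepsilon^{2r}.$$

By the gap of $T_j$, there are constants $c_1,C_1>0$ with

$$c_1|h|^2-C_1\varepsilon^{2r}\le\widehat Q(u_j)-\widehat Q(u)\le C_1\big(|h|^2+\varepsilon^{2r}\big).$$

Comparing the selected candidate with the good one gives $\operatorname{err}(\psi_j,u_j)\le2|h|^2\lesssim\varepsilon^{2r}$. This completes the induction. ∎

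### 4.4. Proof of Theorem 3

**Part (a).** Put $n=\lceil m^{\gamma/(2r+\gamma)}\rceil$, $\lambda=n^{-1/\gamma}$ and $\beta=c_0\lambda^r$, where $c_0\in(0,1)$ is small. Let $x=(X_1,X_2,k)\in\{\pm1\}^2\times\{1,\dots,n\}$ and $y\in\{\pm1\}$. Take the kernels

$$k_X(x,x')=\tfrac12X_1X_1'+\lambda nX_2X_2'\mathbf 1_{\{k=k'\}},\qquad k_Y(y,y')=\tfrac12yy' .$$

For $\omega\in\{\pm1\}^n$, let $P_\omega$ have density $1+yf_\omega(x)/2$ with respect to the uniform law, where

$$f_\omega(x)=(X_1+\beta\omega_kX_2)/\sqrt{1+\beta^2}.$$

The marginals are uniform. The only positive canonical correlation is $1/2$, with $u_1=(f_\omega,y)/\sqrt2$. The nonzero eigenvalues of $L$ are $1/2$, twice, and $\lambda$, $n$ times. So $|h_1|\le2^r+1$ and $\mathcal N(\varepsilon)\le2+n(\lambda/\varepsilon)^\gamma\le3\varepsilon^{-\gamma}$. For large $m$, all these models belong to the class.

The densities exceed $1/4$. Hence the Kullback–Leibler divergence between any two sample laws is at most $4m\beta^2\le4c_0^2n$.

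By the Varshamov–Gilbert lemma, there are at least $2^{n/8}$ sign vectors with pairwise Hamming distances at least $n/8$. The corresponding canonical pairs are at least $\beta/\sqrt8$ apart in the metric $\sqrt{\operatorname{err}}$. By Fano's inequality, every test between them has maximal error probability at least

$$1-\frac{4c_0^2n+\log2}{(n/8)\log2}.$$

Both tools can be found in [19]. Taking $c_0$ small proves (a).

**Part (b).** *Step 1: the model.* For a large constant $K$, chosen in Step 4, put

$$\lambda=(K^2m)^{-1/(2p+\gamma)},\qquad \kappa=\lambda^p,\qquad D=\lfloor\lambda^{-\gamma}\rfloor,\qquad \nu=\sqrt{D/m}.$$

Then $\nu\sim K\kappa$, $m^{-1/2}=o(\kappa)$, $D\lambda\to0$ and $D/\sqrt m\to0$.

Let $x=(X_1,\dots,X_{D+2})$ and $y=(Y_1,Y_2)$ consist of uniform signs, with $\mathbb EX_1Y_1=1/2$ and $\mathbb EX_2Y_2=1/4$. The pairs $(X_1,Y_1)$, $(X_2,Y_2)$ and the remaining coordinates are mutually independent. Take

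$$k_X(x,x')=\tfrac12X_1X_1'+\tfrac14X_2X_2'+\lambda\sum_{k\ge3}X_kX_k',\qquad k_Y(y,y')=\tfrac12Y_1Y_1'+\lambda Y_2Y_2' .$$

The positive canonical correlations are $1/2$, $1/4$ and $1/8$. The pair $u_1=(X_1,Y_1)/\sqrt2$ satisfies $Lu_1=u_1/2$, and $\mathcal N(\varepsilon)\le5\varepsilon^{-\gamma}$. So the model belongs to the class for large $m$.

*Step 2: the sample operators.* The sample covariance matrix of the $D+4$ coordinates has error $O_P(D/\sqrt m)=o_P(1)$. Hence the sample and population norms on $\mathcal H$ agree up to a factor $1+o_P(1)$. So do the nonzero eigenvalues of $\widehat L$ and $L$.

The vectors $(\hat X_1,0)$, $(0,\hat Y_1)$ and $(\hat X_2,0)$ are approximate eigenvectors of $\widehat L$, with residuals $O_P(m^{-1/2}+\lambda\nu)=O_P(m^{-1/2})$. Within each block, their eigenvalues are separated from the others. There are therefore unit eigenvectors $e_1,e_2,e_3$ within $O_P(m^{-1/2})$ of them, with eigenvalues $1/2,1/2,1/4$ up to the same error.

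The remaining eigenvector $e_4$ in the second block is within $O_P(m^{-1/2})$ of $(0,\hat Y_2)$. Let $\Pi$ project onto the remaining $D$ eigenvectors with positive eigenvalue in the first block. On $e_4$ and on the range of $\Pi$, the eigenvalues of $\widehat L^p$ are $\kappa(1+o_P(1))$.

The variable $Y_1-X_1/2$ has variance $3/4$. It is uncorrelated with $X_1,X_2$ and independent of the other $X_k$. Given its sample values, its $D$ squared sample covariances with these $X_k$ are i.i.d., with variance at most twice their squared mean. The same holds for $Y_2-X_2/4$, which has variance $15/16$. Chebyshev's inequality gives

$$|\Pi\widehat Te_2|^2=\big(\tfrac34+o_P(1)\big)\nu^2,\qquad |\Pi\widehat Te_4|^2=\big(\tfrac{15}{16}+o_P(1)\big)\nu^2 .\tag{4.16}$$

Also $\Pi\widehat T$ vanishes on the first block.

Put $v=(e_1+e_2)/\sqrt2$ and $\bar\rho=\langle v,\widehat Tv\rangle$. Let $h_t$ be the component of $\hat w_t/|\hat w_t|$ orthogonal to $v$. By (4.16), with probability tending to one,

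$$|\rho_t-\bar\rho|\le2\nu|h_t|+2|h_t|^2\qquad\text{for all }t.\tag{4.17}$$

Since $|v-\hat u_1|=o_P(\kappa)$, it suffices to prove $\inf_t|h_t|\gtrsim\kappa$.

*Step 3: the early iterates are biased.* Write $a_i(t)=\langle\hat w_t,e_i\rangle$. By Proposition 1 and the law of $z_0$, there is an event of probability at least $1-\delta$ on which the estimates of Step 2 hold and

$$|z_0|\lesssim1,\qquad |a_3(0)|\gtrsim1,\qquad \rho_{t_0}\ge\tfrac14,\qquad |a_4(0)|+|\Pi\hat w_0|=o(\kappa).$$

The last bound uses $\lambda^q\sqrt D=o(\kappa)$. Here and below, $t_0$ and the implicit constants do not depend on $K$, and $m\to\infty$ with $K$ fixed.

By Lemma 1, $|\hat w_t|\lesssim1$. For $t\le1/\kappa$, (2.1) and (4.16) give

$$|\Pi\hat w_t|\lesssim t\kappa\nu+o(\kappa).\tag{4.18}$$

This component changes each $\langle\widehat T\hat w_t,e_i\rangle$ by $O(\nu^2)=o(\kappa)$. With $a_-=a_1-a_2$ and a fixed $\kappa'\sim\kappa$, we therefore have, uniformly for $t\le1/\kappa$,

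$$\begin{aligned}
a_-(t+1)&=\big(1-\eta2^{-p}(\tfrac12+\rho_t)\big)a_-(t)+o(\kappa),\\
a_3(t+1)&=(1-\eta4^{-p}\rho_t)\,a_3(t)+\eta4^{-p-1}a_4(t)+o(\kappa),\\
a_4(t+1)&=a_4(t)+\eta\kappa'\big(\tfrac14a_3(t)-\rho_ta_4(t)+o(\kappa)\big).
\end{aligned}$$

The multipliers in the first two lines are positive, and after time $t_0$ they are at most a constant less than one. Put $\pi_t=\prod_{j<t}(1-\eta4^{-p}\rho_j)>0$ and $A_t=\max_{j\le t}|a_4(j)|$. Then

$$a_3(t)=\pi_ta_3(0)+O(A_t)+o(\kappa),$$

and consequently

$$a_4(t)=\frac{\eta\kappa'}4\,a_3(0)\sum_{j<t}\pi_j+O(t\kappa A_t)+o(\kappa).$$

For $t\ge1$, the sum lies between $1$ and a constant. Let $t_2=\lfloor c_0/\kappa\rfloor$, with $c_0$ small and independent of $K$. Absorbing the term with $A_t$ gives first $A_{t_2}\lesssim\kappa$, and then

$$|a_4(t)|\asymp\kappa\qquad(1\le t\le t_2).$$

Together with $|a_3(0)|\gtrsim1$, this proves $|h_t|\gtrsim\kappa$ for $0\le t\le t_2$.

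*Step 4: the later iterates have fitted the noise.* For $t\le t_2$, the directions of $e_4$ and $\Pi$ contribute $O((\kappa^2+\nu^2)/\kappa)=o(1)$ to $|z_t|^2$. Since $|z_t|\ge|z_0|\gtrsim1$, it follows that $|\hat w_t|\gtrsim1$.

Let $t_1=\lceil\log^2m\rceil$. The recursions give $|a_-(t)|+|a_3(t)|\lesssim\kappa$ on $[t_1,t_2]$. By (4.18), $|h_{t_1}|\lesssim\kappa$. Hence (4.17) gives

$$\rho_{t_1}\ge\bar\rho-C\nu^2/K .$$

On $[t_1,t_2]$ we also have $|a_2(t)|/|\hat w_t|=1/\sqrt2+o(1)$. By (4.16) and (4.18), after decreasing $c_0$ if necessary,

$$\frac{|\Pi(\widehat T-\rho_t)\hat w_t|}{|\hat w_t|}\ge\big(\sqrt{3/8}-Cc_0-o(1)\big)\nu\ge\frac\nu2 .$$

By (4.1), each of these steps raises $\rho_t$ by at least $\eta\kappa\nu^2/8$. There are at least $c_0/(2\kappa)$ such steps. Choosing $K$ large and using monotonicity, we get

$$\rho_t\ge\bar\rho+\eta c_0\nu^2/32\qquad\text{for every }t\ge t_2 .$$

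Now (4.17) forces $|h_t|\gtrsim\nu$ for all $t\ge t_2$. With Step 3, this gives $\inf_t\operatorname{err}(w_t,u_1)\gtrsim\kappa^2$, as required.

Finally, we check that clipping has no effect. On the part of the range of $\widehat L$ orthogonal to $v$, the Rayleigh quotient of $\widehat T$ is at most $1/4+o(1)$. So $\rho_t\ge\bar\rho$ implies $|h_t|\lesssim\nu$ for $t\ge t_2$. Together with (4.18), this shows that every normalized iterate is within $O(\nu)$ of the span of $X_1,X_2,Y_1,Y_2$. Its supremum norm is therefore $O(1+\sqrt D\,\nu)=O(1)$, which is below $\log m$ for large $m$. ∎

## 5. Conclusions

Gradient descent can be applied directly to kernel CCA, with the number of steps serving as the regularization parameter. Under (A1)–(A3), with $0<\gamma<1$ and $2r+\gamma>1$, a hold-out sample selects this number at no cost in rate. For the first pair, the exact worst-case rate is determined by $\min\{r,p\}$. In particular, descent in the dual vectors is optimal up to source exponent two, whereas descent in the RKHS is optimal only up to source exponent one.

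The analysis has three limitations. The constants in Theorem 2 are uniform but not explicit, because Proposition 1 uses compactness. The rates require distinct leading correlations. The lower bounds are worst-case statements, in which the model may depend on $m$; we have not determined whether smoothing properties of $T$ remove the saturation.

## References

[1] F. Alimisis, D. Kressner, N. Shao, B. Vandereycken, A preconditioned inverse iteration with an improved convergence guarantee, arXiv:2412.14665.

[2] F.R. Bach, M.I. Jordan, Kernel independent component analysis, J. Mach. Learn. Res. 3 (2002) 1–48.

[3] R. Bhatia, Matrix Analysis, Springer, 1997.

[4] G. Blanchard, N. Mücke, Optimal rates for regularization of statistical inverse learning problems, Found. Comput. Math. 18 (2018) 971–1013.

[5] J. Cai, H. Sun, Convergence rate of kernel canonical correlation analysis, Sci. China Math. 54 (2011) 2161–2170.

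[6] J. Cai, Y. Tang, J. Wang, Kernel canonical correlation analysis via gradient descent, Neurocomputing 182 (2016) 322–331.

[7] A. Caponnetto, Y. Yao, Cross-validation based adaptation for regularization operators in learning theory, Anal. Appl. 8 (2010) 161–183.

[8] H.W. Engl, M. Hanke, A. Neubauer, Regularization of Inverse Problems, Kluwer, 1996 (background on source conditions and saturation).

[9] Z. Fan, H. Lian, Minimax convergence rates for kernel CCA, J. Multivariate Anal. 150 (2016) 183–190.

[10] K. Fukumizu, F.R. Bach, A. Gretton, Statistical consistency of kernel canonical correlation analysis, J. Mach. Learn. Res. 8 (2007) 361–383.

[11] R. Ge, C. Jin, S.M. Kakade, P. Netrapalli, A. Sidford, Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis, ICML, 2016.

[12] D.R. Hardoon, S. Szedmak, J. Shawe-Taylor, Canonical correlation analysis: an overview with application to learning methods, Neural Comput. 16 (2004) 2639–2664.

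[13] J.D. Lee, M. Simchowitz, M.I. Jordan, B. Recht, Gradient descent converges to minimizers, arXiv:1602.04915.

[14] Y. Li, H. Zhang, Q. Lin, On the saturation effect of kernel ridge regression, ICLR, 2023.

[15] J. Lin, A. Rudi, L. Rosasco, V. Cevher, Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces, Appl. Comput. Harmon. Anal. 48 (2020) 868–890.

[16] Z. Ma, Y. Lu, D. Foster, Finding linear structure in large datasets with scalable canonical correlation analysis, ICML, 2015.

[17] R.I. Oliveira, Sums of random Hermitian matrices and an inequality by Rudelson, Electron. Commun. Probab. 15 (2010) 203–212.

[18] G. Raskutti, M.J. Wainwright, B. Yu, Early stopping and non-parametric regression: an optimal data-dependent stopping rule, J. Mach. Learn. Res. 15 (2014) 335–366.

[19] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.

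[20] Y. Yao, L. Rosasco, A. Caponnetto, On early stopping in gradient descent learning, Constr. Approx. 26 (2007) 289–315.
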